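# Online Bufferless Scheduling of Periodic Messages on a Star: The Asymptotically Optimal Load Is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Cloud-RAN fronthaul, each antenna exchanges a datagram of size $\tau$ with its processing unit once per period $P$. Barth, Guiraud and Strozecki showed that well-chosen emission times can remove all buffering. We ask how much of a shared link can be used when the antennas are connected one at a time and an emission time, once chosen, is never changed.

We answer this question for star routed networks as $P/\tau$ tends to infinity. For each fixed $\varepsilon>0$ and $P/\tau$ large enough, a deterministic polynomial-time online algorithm schedules every sequence of routes of load at most $3/4-\varepsilon$ without buffering. No deterministic online algorithm guarantees load $3/4+\varepsilon$, even if each datagram may wait up to $\tau-1$ tics. The previous online guarantee for arbitrary $\tau$ was $1/3$. The loss comes from routes with nearly equal delays: if the delays are spread out, except for routes of total load $\kappa\le 1/4$, then the asymptotic threshold is exactly $1-\sqrt\kappa+\kappa$.

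## 1 Introduction

A Cloud Radio Access Network separates antennas from the units that process their signals. The traffic between them is periodic and has a very small latency budget. Barth, Guiraud and Strozecki [1] proposed to give each route an *offset*, the time in the period at which it emits, so that datagrams never meet. They call the problem PAZL when no waiting is allowed, and PALL when a datagram may wait a bounded time at its processing unit. Their main topology is the *star routed network*, where all datagrams cross one shared link and come back through it after a delay that depends on the route.

These problems assume that all routes are known. A network, however, grows while it is in service, and changing an offset disturbs a running flow. We therefore study the *online* problem: routes arrive one by one, and each immediately receives its final offset. The *load* is the fraction of the period during which the link is busy. Up to which load can we promise that no route is ever refused?

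The question is suggested by the algorithm `Meta Offset` of [1]. It is presented as a heuristic for PAZL, but it treats the routes in the given order and never revises a choice. Its guarantee, load $1/3$, thus holds online. We show that the right value is $3/4$ when the period can hold many datagrams.

### Related works

Guiraud and Strozecki [2] study the loads at which PAZL always has a solution on a star. Their algorithm `First Fit` is online and also guarantees $1/3$. They reach $2/5$ for sufficiently many routes, but by sorting and grouping the routes in advance. For $\tau=1$, every greedy algorithm reaches $1/2$, and they obtain $(\sqrt5-1)/2$ by moving datagrams that are already scheduled. For uniformly random delays, their greedy methods succeed with high probability at any load below $1$ if $\tau=1$, and below $1/2$ in general. To our knowledge, the best load achievable online has not been studied.

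Offline, the case $\tau=1$ is settled by a theorem of M. Hall [3]: if $d_1,\dots,d_P\in\mathbb Z_P$ have sum zero, then $\mathbb Z_P$ has an enumeration $o_1,\dots,o_P$ such that the elements $o_i+d_i$ are distinct. After adding dummy routes, this solves every instance of load less than $1$. Combined with a reduction of [2] that doubles the load, it gives asymptotically $1/2$ for all $\tau$, again offline.

For $\tau=1$, a delay defines a perfect matching between two copies of $\mathbb Z_P$, and a route asks for one edge of it. Our problem is thus related to online rounding of fractional matchings. There, a constant loss is unavoidable in general [4], while fractional matchings with small values can be rounded almost without loss [5]. The central difficulty is also ours: the two ends of an edge need not be free independently of each other. We overcome it using the cyclic structure of the period. Our result for $\kappa=0$ is an analogue of the one in [5], but it concerns long datagrams and a deterministic algorithm.

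We use several classical techniques. Our tiles are Følner sets, and covering by their translates goes back to Ornstein and Weiss [6]. We follow densities through their expected changes, as in the differential equation method [7], and remove randomness with a pessimistic estimator [8]. Lemma 4 iterates a hierarchy of correlations, as in proofs of propagation of chaos [9].

### Contributions

The following statements concern star routed networks with $P/\tau\to\infty$.

- Any fixed load below $3/4$ can be guaranteed online, deterministically, in polynomial time and without buffering, for every $\tau$ (Theorem 11).
- No deterministic online algorithm guarantees a fixed load above $3/4$, even with waiting times up to $\tau-1$ (Theorem 2).
- If the delays are spread out except for routes of total load $\kappa\le1/4$, both statements hold with $1-\sqrt\kappa+\kappa$ in place of $3/4$. The algorithm does not need to know $\kappa$. In particular, it schedules uniformly random delays with high probability at any fixed load below $1$ (Corollary 12).

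The required size of $P/\tau$ and the degree of the running time depend on the distance to the threshold, and they are very large. Our purpose is to determine the threshold, and we do not propose the algorithm for small networks.

### Outline

Section 2 defines the online problem, and Section 3 proves the upper bounds. Section 4 develops general tools for processes that modify a period locally. Section 5 presents the algorithm and its analysis.

## 2 Modeling of the Problem

### 2.1 Star Routed Networks and Assignments

Time is divided into tics and taken modulo $P$. We write $[x,x+\ell)$ for the interval $\{x,\dots,x+\ell-1\}$ of $\mathbb Z_P$. All datagrams have size $\tau\le P$, and we let $N=P/\tau$.

Every route goes through two contention points $c_1$ and $c_2$, one for each direction of the shared link. In the canonical form of [1], route $i$ is described by its **delay** $d_i\in\mathbb Z_P$, the travel time from $c_1$ to $c_2$.

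An **assignment** gives each route an **offset** $o_i\in\mathbb Z_P$ and an integer **waiting time** $w_i\ge0$. The route then uses
$$[o_i,\;o_i+\tau)\ \text{ at } c_1\qquad\text{and}\qquad[o_i+d_i+w_i,\;o_i+d_i+w_i+\tau)\ \text{ at } c_2 .$$
The assignment is **valid** if the intervals used at each contention point are pairwise disjoint. It has **margin** $m$ if all $w_i\le m$, and it is **bufferless** if all $w_i=0$. The **load** of $n$ routes is $n/N$.

### 2.2 Online Assignment

**Online Periodic Assignment**

**Input:** Integers $P$, $\tau$ and $m$, followed by delays $d_1,d_2,\dots$ revealed one at a time.

**Task:** Choose $(o_i,w_i)$ before $d_{i+1}$ is revealed, so that the assignment remains valid and has margin $m$.

We call the case $m=0$ **online PAZL**. An algorithm **fails** on a sequence if it does not schedule all of its routes.

**Example.** Let $P=4$, $\tau=1$, $m=0$, and send two routes of delay $0$. If they receive adjacent offsets, no route of delay $2$ can be added. If they receive opposite offsets, no route of delay $1$ can be added. Both sequences $(0,0,2)$ and $(0,0,1)$ can be scheduled offline.

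### 2.3 Spread Sequences

Many routes may have almost the same delay, for instance when their processing units are in the same data center. The next definition measures how much traffic is of this kind.

**Definition.** A sequence is **$(\kappa,\delta)$-spread** if one can delete routes of total load at most $\kappa$ so that, for every interval $I$ of $\tau$ tics, the remaining routes with delay in $I$ have total load at most $\delta$.

Every sequence of load at most $1$ is $(1,\delta)$-spread for all $\delta>0$. For $\kappa\ge0$, our threshold is
$$\Lambda(\kappa)=\min_{0\le y\le\kappa}\bigl(1-\sqrt y+y\bigr)=\begin{cases}1-\sqrt\kappa+\kappa&\text{if }\kappa\le1/4,\\[2pt] 3/4&\text{if }\kappa\ge1/4.\end{cases}$$

## 3 Limits of Online Algorithms

At load $t$, a fraction $1-t$ of the tics is free at each contention point. For an average delay, the two free sets overlap on a fraction $(1-t)^2$ of the period. We first show that short waiting times do not improve this bound. Throughout the section, $q=\max\{1,(m+1)/\tau\}$.

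**Lemma 1.** *Consider a valid assignment of load $t>0$. Let $n(d)$ be the largest number of routes of delay $d$ that can be added to it with waiting times at most $m$. The average of $n(d)$ over $d\in\mathbb Z_P$ is at most $q(1-t)^2N$.*

*Proof.* Represent each maximal interval of free tics by an interval of integers. Fix one such interval $I=[x,x+\ell)$ at $c_1$ and one such interval $I'=[x',x'+\ell')$ at $c_2$. For $D\in\mathbb Z$, let $\nu_{I,I'}(D)$ be the largest number of datagrams that fit without collision in both $I$ and $I'$, when the starting times $p\in I$ and $p'\in I'$ of each must satisfy $D\le p'-p\le D+m$. Then
$$n(d)\le\sum_{I,I'}\ \sum_{D\equiv d\ (\mathrm{mod}\ P)}\nu_{I,I'}(D).$$

Suppose that $j\ge1$ datagrams fit. Then $j\le J:=\lfloor\min(\ell,\ell')/\tau\rfloor$. The first one in $I$ has $p\le x+\ell-j\tau$ and $p'\ge x'$. The last one has $p\ge x+(j-1)\tau$ and $p'\le x'+\ell'-\tau$. Therefore
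$$x'-x-\ell+j\tau-m\ \le\ D\ \le\ x'-x+\ell'-j\tau .$$
At most $\ell+\ell'-(2j-1)\tau+(q-1)\tau$ integers $D$ satisfy this. Summing over $j\le J$ gives
$$\sum_{D\in\mathbb Z}\nu_{I,I'}(D)\le\frac{\ell\ell'-(\ell-J\tau)(\ell'-J\tau)}{\tau}+(q-1)J\tau\le\frac{q\ell\ell'}{\tau},$$
since $J\tau\le J^2\tau\le\ell\ell'/\tau$. The free lengths sum to $(1-t)P$ at each contention point. Hence $\sum_d n(d)\le q(1-t)^2P^2/\tau$. ∎

**Theorem 2.** *Consider any deterministic online algorithm with margin $m$.*

1. *It fails on some sequence of load at most $1-\frac1{4q}+\frac2N$. For $m<\tau$, this bound is $\frac34+\frac2N$.*
2. *Let $m<\tau$ and $\kappa,\delta,\varepsilon>0$. If $N$ is large enough in terms of $\kappa,\delta,\varepsilon$, it fails on some $(\kappa,\delta)$-spread sequence of load at most $\Lambda(\kappa)+\varepsilon$.*

*Proof.* Fix $0<u\le1/2$, and send $\lceil(1-u)N\rceil$ routes with delays $0,\tau,2\tau,\dots$. If the algorithm schedules them, Lemma 1 gives a delay $d$ with $n(d)\le qu^2N$. Send $\lfloor qu^2N\rfloor+1$ routes of this delay. The algorithm fails, and the load is at most $1-u+qu^2+2/N$.

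For the first claim, take $u=1/(2q)$.

For the second, $q=1$. Take $u=\sqrt y$, where $0<y<\min(\kappa,1/4)$ and $1-\sqrt y+y<\Lambda(\kappa)+\varepsilon$. For large $N$, the second group of routes has load at most $\kappa$, and an interval of $\tau$ tics contains at most one delay of the first group. The sequence is thus $(\kappa,\delta)$-spread. ∎

For $\kappa=0$, the bound $\Lambda(0)=1$ is simply the capacity of the link.

Randomization does not give success with high probability above $3/4$. For $m<\tau$, take $u=1/2$, draw $d$ uniformly, and send $\lceil(1/4+\varepsilon)N\rceil$ routes of delay $d$ as the second group. By Lemma 1 and Markov's inequality, any algorithm succeeds with probability at most $1/(1+4\varepsilon)$.

## 4 Local Moves on a Period

Our algorithm repeatedly modifies a bounded number of tics. This section shows how to choose the positions of these modifications so that the period behaves as if they were random.

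### 4.1 Patterns and Moves

Fix a finite alphabet $\Sigma$. A **configuration** is a map $\omega:\mathbb Z_P\to\Sigma$. The density of a set $A\subseteq\mathbb Z_P$ is $\mu(A)=|A|/P$.

A **pattern** of size $r$ consists of shifts $x_1,\dots,x_r\in\mathbb Z_P$ and a set $\Pi\subseteq\Sigma^r$. In a configuration $\omega$, it defines the set
$$A(\omega)=\{x:(\omega(x+x_1),\dots,\omega(x+x_r))\in\Pi\}.$$
We omit $\omega$ when it is clear. Shifts may be repeated, so a pattern of size $r$ also has every larger size. For two patterns $A,B$ and $h\in\mathbb Z_P$, let
$$\operatorname{cov}(A,B,h)=\mu\bigl(A\cap(B-h)\bigr)-\mu(A)\mu(B).$$

A **move** $M$ consists of a window $W\subseteq\mathbb Z_P$ and a map $\Sigma^W\to\Sigma^W$. Its **size** is $|W|$. Applying $M$ at position $z$ rewrites the symbols on $z+W$ according to this map, and gives the configuration $M_z\omega$. The window need not be an interval.

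The **drift** of a real function $g$ of the configuration is its average change,
$$\Delta g=\frac1P\sum_{z\in\mathbb Z_P}\bigl(g(M_z\omega)-g(\omega)\bigr).$$
A move of size at most $s$ changes the density of a pattern of size $r$ by at most $rs/P$.

### 4.2 Balanced Runs

A **run** is a sequence $\omega_0,\omega_1,\dots$ in which $\omega_0$ is constant and $\omega_{j+1}$ is obtained from $\omega_j$ by a move. We write $\Delta_j$ for the drift of that move at $\omega_j$.

**Definition.** A run is **$K$-balanced** if, for every pattern $A$ of size $K$ and every $k$,
$$\Bigl|\mu(A(\omega_k))-\mu(A(\omega_0))-\sum_{j<k}\Delta_j\mu(A)\Bigr|\le\frac1K .$$

Such a run is also $K'$-balanced for $K'\le K$.

**Lemma 3.** *Fix $K,s,C$. For large $P$, there is a deterministic rule, running in time polynomial in $P$, with the following property. Given at most $CP$ moves of size at most $s$, one at a time and possibly chosen adaptively, it chooses their positions so that the run is $K$-balanced.*

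*Proof.* The number $Q$ of patterns of size $K$ is $O(P^K)$. Let $e_j(A)$ be the actual change of $\mu(A)$ at step $j$, minus its drift. It has mean zero over the position, and $|e_j(A)|\le2Ks/P$. Let $\theta=\lceil\sqrt P\rceil$, so that $|\theta e_j(A)|\le1/2$ for large $P$. Define
$$\Psi_k=\sum_A\Bigl(\prod_{j<k}\bigl(1+\theta e_j(A)\bigr)+\prod_{j<k}\bigl(1-\theta e_j(A)\bigr)\Bigr).$$
The average of $\Psi_{k+1}$ over the next position is $\Psi_k$. We try all positions and select one with $\Psi_{k+1}\le\Psi_k$. This takes polynomial time in exact rational arithmetic.

Each product is positive, hence at most $\Psi_0=2Q$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\theta\,\Bigl|\sum_{j<k}e_j(A)\Bigr|\le\ln(2Q)+\theta^2\,CP\,(2Ks/P)^2=O(\log P).$$
The sum is therefore at most $1/K$ in absolute value when $P$ is large. ∎

### 4.3 Correlations Are Rare

The moves may create strong correlations at some shifts. The next lemma bounds the number of these shifts independently of $P$.

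**Lemma 4.** *For all $s$, $C$ and $\xi>0$, there is an integer $K=K(s,C,\xi)$ with the following property. Let $P\ge K$, and consider any configuration of a $K$-balanced run of at most $CP$ moves of size at most $s$. For any patterns $A,B$ of size $2$, fewer than $K$ shifts $h$ satisfy $|\operatorname{cov}(A,B,h)|>\xi$.*

*Proof.* Consider such a run for an arbitrary $K$. Let $D_r(k)$ be the maximum of
$$\frac1K\sum_{h\in H}|\operatorname{cov}(A,B,h)|$$
in $\omega_k$, over all patterns $A,B$ of size $r$ and all sets $H$ of $K$ shifts. We have $0\le D_r(k)\le1$ and $D_r(0)=0$. We bound $D_r$ in terms of $D_{r+s}$, and then iterate.

*One move.* Fix patterns $A,B$ of size $r$ and a move $M$ with window $W$. Let $Z_A$ be the set of differences $x_i-w$, where $x_i$ is a shift of $A$ and $w\in W$. Then $|Z_A|\le rs$, and applying $M$ at $x+y$ can change whether $x\in A$ only if $y\in Z_A$.

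For $y\in Z_A$, define $A^y$ by declaring that $x\in A^y(\omega)$ if and only if $x\in A(M_{x+y}\omega)$. This is a pattern of size $r+s$, and
$$P\,\Delta\mu(A)=\sum_{y\in Z_A}\bigl(\mu(A^y)-\mu(A)\bigr).$$
Define $Z_B$ and $B^y$ in the same way, and let
$$\Gamma(h)=\Delta\mu\bigl(A\cap(B-h)\bigr)-\mu(B)\,\Delta\mu(A)-\mu(A)\,\Delta\mu(B).$$
We always have $P|\Gamma(h)|\le4rs$.

Suppose that $h\notin Z_A-Z_B$, which excludes at most $r^2s^2$ shifts. Then no position of the move affects both conditions $x\in A$ and $x+h\in B$. Counting the two kinds of positions separately gives
$$P\,\Gamma(h)=\sum_{y\in Z_A}\bigl(\operatorname{cov}(A^y,B,h)-\operatorname{cov}(A,B,h)\bigr)+\sum_{y\in Z_B}\bigl(\operatorname{cov}(A,B^y,h)-\operatorname{cov}(A,B,h)\bigr).$$
The patterns on the right do not depend on $h$. Hence, at step $j$ and for any set $H$ of $K$ shifts,
$$\frac1K\sum_{h\in H}|\Gamma_j(h)|\le\frac{4rs}{P}\Bigl(D_{r+s}(j)+\frac{r^2s^2}{K}\Bigr).\tag{1}$$

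*Summation.* Assume $K\ge2r$. In this paragraph, implied constants depend on $r,s,C$. Let
$$p_k=\mu(A(\omega_0))+\sum_{j<k}\Delta_j\mu(A),$$
and define $p'_k$ likewise for $B$. These numbers are within $1/K$ of the true densities, and their increments are at most $rs/P$ in absolute value. Expanding the increments of their product gives
$$p_kp'_k-p_0p'_0=\sum_{j<k}\Bigl(\mu(B(\omega_j))\,\Delta_j\mu(A)+\mu(A(\omega_j))\,\Delta_j\mu(B)\Bigr)+O\Bigl(\frac1K+\frac1P\Bigr).$$
Balance also applies to $A\cap(B-h)$, which has size $2r$. Thus $\operatorname{cov}(A,B,h)=\sum_{j<k}\Gamma_j(h)+O(1/K)$ in $\omega_k$. By (1),
$$D_r(k)\le O(1/K)+\frac{4rs}{P}\sum_{j<k}D_{r+s}(j).\tag{2}$$

*Iteration.* For $x\in[0,C]$, let $\varphi_{r,K}(x)$ be the supremum of $D_r(k)$ over all $P\ge K$, all runs as in the statement, and all $k\le xP$. Let $\varphi_r=\limsup_{K\to\infty}\varphi_{r,K}$. These functions are nondecreasing, with values in $[0,1]$. By (2) and the reverse Fatou lemma,
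$$\varphi_r(x)\le4rs\int_0^x\varphi_{r+s}(y)\,dy .$$
Suppose that all $\varphi_r$ vanish on $[0,x_0]$, as they do for $x_0=0$. For $x_0\le x\le\min\{C,\,x_0+1/(8s^2)\}$, applying the inequality $i$ times yields
$$\varphi_r(x)\le\frac{(x-x_0)^i}{i!}\prod_{l=0}^{i-1}4s(r+ls)\le\prod_{l=0}^{i-1}\frac{r+ls}{2s(l+1)} .$$
The factors of the last product tend to $1/2$, so the product tends to $0$. After finitely many such extensions, we obtain $\varphi_2(C)=0$.

Choose $K$ with $\varphi_{2,K}(C)\le\xi$. A set of $K$ shifts with $|\operatorname{cov}(A,B,h)|>\xi$ would contradict this choice. ∎

### 4.4 Almost Invariant Tiles

A bounded number of shifts can be almost preserved by a set of bounded size. We include the standard proof.

**Lemma 5.** *For all $k$ and $\eta>0$, there is an integer $f(k,\eta)$ with the following property. For every $H\subseteq\mathbb Z_P$ with $|H|\le k$, one can compute a nonempty set $F\subseteq\mathbb Z_P$ such that $|F|\le f(k,\eta)$ and $|(F+h)\setminus F|\le\eta|F|$ for all $h\in H$.*

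*Proof.* Let $F_i$ be the set of sums of at most $i$ elements of $H$, with repetitions allowed and $F_0=\{0\}$. Then $|F_i|\le(i+1)^k$, and $F_i\cup(F_i+h)\subseteq F_{i+1}$ for $h\in H$. Choose $i_0$ with $(1+\eta)^{i_0}>(i_0+1)^k$. Some $i<i_0$ satisfies $|F_{i+1}|\le(1+\eta)|F_i|$, and we take $F=F_i$. ∎

## 5 Solving Online PAZL

### 5.1 Principle of the Algorithm

This subsection is informal. Let $U$ and $V$ be the free tics at $c_1$ and $c_2$. The room left for delay $e$ is
$$E_e=U\cap(V-e),\qquad a(e)=\mu(E_e).$$
We must keep $a(e)$ positive for every $e$.

A tic $x$ used by a route of delay $d$ can destroy two elements of $E_e$, namely $x$ and $x+d-e$. For most $e$, the sets involved are nearly independent, and $a(e)$ decreases with the load $t$ at rate $2a(e)/(1-t)$. By Lemma 4, only boundedly many $e$ are exceptions for a given $d$.

We therefore reserve room for $d$ in a whole translate of a tile that is almost invariant under the exceptional shifts $d-e$. For these $e$, the two kinds of losses fall in almost the same set, and we pay for them only once. The minimum $a$ of the numbers $a(e)$ then decreases at rate at most $\max\{2a/(1-t),\,1\}$. Starting from $a=1$, this gives $(1-t)^2$ until $t=1/2$, and $3/4-t$ afterwards.

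A reservation is wasted if its delay never comes back. So we first try to serve each route from two small *pools* of spare slots, and we use tiles only when the pools have little room for its delay. The pools are refilled by long intervals, which prevents $U$ and $V$ from breaking into pieces too short for a datagram.

### 5.2 The Algorithm `Pool and Tile`

Until Section 5.6, we fix $\tau$ and $0<\varepsilon<1$, and we let $P$ be large. We consider a sequence satisfying the following hypothesis, for some $\kappa\ge0$ and a constant $\delta$ defined below.

**(H)** *The load is at most $\Lambda(\kappa)-\varepsilon$. After deleting routes of total load at most $\kappa$, the routes of any one delay have total load at most $\delta$.*

**State.** The configuration consists of five subsets of $\mathbb Z_P$, so $\Sigma=\{0,1\}^5$.

| Set | Meaning | Initial value |
|---|---|---|
| $U$, $V$ | uncommitted tics at $c_1$, at $c_2$ | $\mathbb Z_P$ |
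| $X$, $Y$ | pools: first tics of the spare slots at $c_1$, at $c_2$ | $\emptyset$ |
| $R$ | tics of $c_1$ committed by the move Reserve below | $\emptyset$ |

Outside the configuration, we keep for each delay $d$ a **stock** $S_d$ of offsets, initially empty. Besides $a(e)$, we follow the quantities
$$t=1-\frac{\mu(U)+\mu(V)}2,\qquad \rho=\mu(R),\qquad b=\mu\bigl(U\setminus(U+1)\bigr)+\mu\bigl(V\setminus(V+1)\bigr).$$
The number $b$ measures the fragmentation of $U$ and $V$.

**Moves.** To obtain the **slots** of a set $E\subsetneq\mathbb Z_P$, cut each maximal interval of $E$ into intervals of $\tau$ tics, starting from its first tic, and ignore the remainder. The following moves are applied at a position $z$. The interval $F_\circ$ and the tiles $F_d$ are defined below.

- **Refill $X$.** Let $E=U\cap(z+F_\circ)$. Remove the slots of $E$ from $U$, and add their first tics to $X$. **Refill $Y$** does the same with $V$ and $Y$.
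- **Take $d$.** If $z\in X$ and $z+d\in Y$, remove them from these pools and add $z$ to $S_d$. Otherwise do nothing.
- **Reserve $d$.** Let $E=E_d\cap(z+F_d)$. Transfer the slots of $E$ from $U$ to $R$, remove their translates by $d$ from $V$, and add their first tics to $S_d$.

These are moves in the sense of Section 4, with windows $F_\circ$, $\{0,d\}$ and $F_d\cup(F_d+d)$ respectively.

**Serving a route of delay $d$.** While $S_d$ is empty, make the first applicable move in this list, at the position chosen by Lemma 3.

1. If $\min\{\mu(X),\mu(Y)\}<\beta$, Refill a smallest pool.
2. If $\mu(X\cap(Y-d))\ge\beta^2/2$, Take $d$.
3. Otherwise, Reserve $d$.

Then remove an offset from $S_d$ and give it to the route.

Every slot is removed from $U$ or $V$ when it is created, and it serves at most one route. The assignment is therefore valid and bufferless. What remains to prove is that the loop always ends.

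**Constants.** Let $\sigma=\varepsilon^2/10$ and $\gamma=1/T$, where the integer $T$ is large enough in terms of $\varepsilon$. Set
$$\beta=\frac\gamma\tau,\qquad \xi=\frac{\beta^2}4,\qquad \eta=\frac{\gamma}{\tau\,2^{T+2}},\qquad C=\Bigl\lceil\frac4{\beta^2}+\frac6\sigma\Bigr\rceil+1 .$$
With the functions of Lemmas 4 and 5, define
$$s_0=\lceil1/\eta\rceil,\qquad K_j=K(s_j,C,\xi),\qquad s_{j+1}=\max\{s_j,\;2f(3K_j+1,\eta)\}.$$
Finally, let
$$s=s_{T+1},\qquad K=\max\{K_0,\dots,K_{T+1},\lceil8/\eta\rceil\},\qquad L=\frac{21CsK}{\beta^2},\qquad \delta=\frac{\gamma}{2L}.$$
None of these depends on $P$ or $\kappa$. Note that $K\ge\max\{\gamma^{-2},\,1+\tau\}$. Lemma 3 is used with $K,s,C$, and $P$ is large compared with all the constants. In Sections 5.3 to 5.5, implied constants depend only on $\varepsilon$.

**Tiles.** We take $F_\circ=[0,s_0)$. The quantity $t$ never decreases. For $0\le j\le T$, **epoch** $j$ consists of the moves made from configurations with $\lfloor t/\gamma\rfloor=j$. The first of these configurations is the **reference** of the epoch.

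During an epoch, a delay $e$ **resonates** with $d$ if, in the reference, at least one of
$$\operatorname{cov}(E_d,V,e),\qquad \operatorname{cov}(E_d,U,d-e),\qquad \operatorname{cov}(U,V,e)$$
exceeds $\xi$ in absolute value. The tile $F_d$ of the epoch is given by Lemma 5, with parameter $\eta$, for
$$H=\{1\}\cup\{d-e: e\text{ resonates with }d\}.$$

From now on, *the run* is the execution truncated after $CP$ moves. We will see that no truncation occurs.

By induction, the moves of epoch $j$ have size at most $s_{j+1}$. Indeed, its reference is reached by a $K$-balanced run of moves of size at most $s_j$. By Lemma 4, at most $3K_j$ delays resonate with any given $d$, so $2|F_d|\le s_{j+1}$. Thus all moves have size at most $s$, and the whole run is $K$-balanced.

### 5.3 Few Reservations Are Wasted

**Lemma 6.** *Every configuration of the run satisfies*
$$|\mu(U)-\mu(V)|\le\gamma,\qquad t\le\Lambda(\kappa)-\varepsilon+2\gamma,\qquad \rho\le\kappa+\gamma .$$

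*Proof.* Call a delay **heavy** if Reserve is applied to it during the run. We first show that at most $L$ delays are heavy.

Cut the run into at most $21Cs/\beta^2$ stretches of at most $\beta^2P/(20s)$ moves. A move changes $\operatorname{cov}(X,Y,d)$ by at most $4s/P$, so this covariance varies by at most $\beta^2/5$ within a stretch. When Reserve $d$ is applied, it is less than $\beta^2/2-\beta^2$. At the start of the stretch, it was therefore less than $-3\beta^2/10<-\xi$. By Lemma 4, this happens for at most $K$ delays per stretch, which gives the bound $L$.

A stock only grows when it is empty, so it never has more than $s$ elements. The stock of a delay that is not heavy receives one offset at a time, and that offset is used immediately. Hence $\sum_d|S_d|\le Ls+1$.

By the rule for Refill, both pools have size at most $\beta P+s_0$, and their sizes differ by at most $s_0$. If $n'$ routes have been served, then
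$$P-|U|=\tau\Bigl(n'+\sum_d|S_d|+|X|\Bigr),$$
and the same identity holds for $V$ and $Y$. Since $\tau\beta=\gamma$ and $P$ is large, the first two claims follow.

Each slot in $R$ either serves a route of heavy delay or is still in a stock. By (H), $\rho\le\kappa+L\delta+\tau Ls/P\le\kappa+\gamma$. ∎

### 5.4 Effect of One Move

A configuration is **safe** if $a(e)\ge\sigma$ for every $e$, and $\tau b\le\gamma$. Values in the reference of the current epoch are marked with a star, and we write
$$u=1-t^*,\qquad \alpha=\min_e a^*(e).$$
A Take move changes none of $t$, $\rho$, $b$ and $a(e)$. The next lemma deals with the other moves.

**Lemma 7.** *For a Refill or Reserve move made from a safe configuration, and for every delay $e$,*
$$\Delta t\ge\frac{\sigma}{3P},\qquad \Delta b\le\frac6\sigma(b+\eta)\,\Delta t,\qquad -\Delta a(e)\le\bigl(\chi\,a^*(e)+O(\gamma)\bigr)\Delta t,$$
*where $\chi=2/u$ for Refill and $\chi=\max\{2/u,\,1/\alpha\}$ for Reserve.*

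*Proof.* The sets $U$ and $V$ only shrink, and together they have lost at most $2\gamma P$ tics since the reference. Hence
$$a^*(e)-2\gamma\le a(e)\le a^*(e)\qquad\text{and}\qquad\sigma\le\alpha\le u .$$
By Lemma 6, $\mu(U)$ and $\mu(V)$ are $u+O(\gamma)$, both now and in the reference.

Let $F$ be the set $F_\circ$ or $F_d$ used by the move, and let $E$ be the set it cuts into slots. The set $F$ has at most $\eta|F|$ maximal intervals. For $F_d$, this holds because $1\in H$. A maximal interval of $E$ starts either at the start of an interval of $z+F$, or at a point of $z+F$ that starts an interval of one of the other sets defining $E$. On average over $z$, the set $E$ therefore has at most $(\eta+b)|F|$ maximal intervals.

The slots of each maximal interval are consecutive. Removing them creates at most one new first tic in $U$ and one in $V$, so
$$P\Delta b\le2(b+\eta)|F|.\tag{3}$$
Each maximal interval leaves fewer than $\tau$ tics outside the slots, and $\tau(\eta+b)\le2\gamma$. The average size of $E$ is $\mu(U)|F|$, $\mu(V)|F|$ or $a(d)|F|$, according to the move. Hence
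$$\frac{P\Delta t}{|F|}\ge\begin{cases}u/2-O(\gamma)&\text{for Refill},\\ a^*(d)-4\gamma&\text{for Reserve } d.\end{cases}\tag{4}$$
Both bounds are at least $\sigma/3$ for small $\gamma$. Together with (3), this proves the first two claims. For the third, there are three cases.

*Refill.* The lost elements of $E_e$ lie in one translate of $F$, whose position is uniform when $z$ is. So $-P\Delta a(e)\le a^*(e)|F|$, and we divide by (4).

*Reserve $d$, where $e$ resonates with $d$.* An element $x\in E_e$ is lost only if $x\in E$ or $x+e-d\in E$. In both cases,
$$x\in z+\bigl(F\cup(F+d-e)\bigr).$$
By the choice of the tile, this set has at most $(1+\eta)|F|$ elements. So $-P\Delta a(e)\le(1+\eta)a^*(e)|F|$. Dividing by (4) and using $a^*(d)\ge\alpha$ gives the rate $a^*(e)/\alpha+O(\gamma)$.

*Reserve $d$, where $e$ does not resonate with $d$.* We count the two kinds of losses separately. If $x\in E$, then $x\in E_d\cap(V-e)$. If $x'=x+e-d\in E$, then $x'\in E_d\cap(U-(d-e))$. Therefore
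$$\frac{-P\Delta a(e)}{|F|}\le\mu\bigl(E_d\cap(V-e)\bigr)+\mu\bigl(E_d\cap(U-(d-e))\bigr)\le2u\,a^*(d)+2\xi .$$
The last inequality holds in the reference because $e$ does not resonate with $d$, and the sets have only shrunk since. Dividing by (4) gives the rate $2u+O(\gamma)$. The third covariance in the definition of resonance gives $a^*(e)\ge u^2-O(\gamma)$. Hence $2u\le2a^*(e)/u+O(\gamma)$, as required. ∎

### 5.5 Every Delay Remains Available

We will show that $\min_e a(e)$ stays above the following function, up to a small error:
$$G(t,\rho)=\min_{0\le y\le\rho}\bigl((1-t+y)^2-y\bigr).$$
In the next lemma, $\gamma_1$ and $\gamma_2$ stand for the increases of $t$ due to Refill and to Reserve.

**Lemma 8.** *Let $0\le\rho\le t<1$, $u=1-t$ and $\gamma_1,\gamma_2\ge0$. Define*
$$\Phi(x)=\min\Bigl\{x\Bigl(1-\frac{2(\gamma_1+\gamma_2)}u\Bigr),\ \ x\Bigl(1-\frac{2\gamma_1}u\Bigr)-\gamma_2\Bigr\}.$$
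*Then $\Phi(G(t,\rho))\ge G(t+\gamma_1+\gamma_2,\ \rho+\gamma_2)-(\gamma_1+\gamma_2)^2$.*

*Proof.* Let $y$ attain the minimum $G=G(t,\rho)$. Since $u+y\le1$, we have
$$G=u(u+y)+y(u+y-1)\le u(u+y).$$
Thus, for every $g\ge0$,
$$G\,(1-2g/u)\ge G-2g(u+y)=(u+y-g)^2-y-g^2 .$$
For the first term of $\Phi$, take $g=\gamma_1+\gamma_2$, and use $y$ in the minimum defining $G(t+\gamma_1+\gamma_2,\rho+\gamma_2)$. For the second term, take $g=\gamma_1$ and use $y+\gamma_2$. ∎

**Lemma 9.** *Every configuration of the run is safe.*

*Proof.* Initially, $a(e)=1=G(0,0)$ and $b=0$. We argue by induction on the number of moves. It suffices to show that the current configuration is safe when all earlier moves were made from safe configurations.

Consider the moves made so far in any one epoch. They increase $\rho$ by some $\gamma_2\ge0$, and $t$ by $\gamma_1+\gamma_2\le\gamma+s/P$, where $\gamma_1\ge0$ is the contribution of Refill. We have $\Delta\rho=\Delta t$ for Reserve and $\Delta\rho=0$ for the other moves. The run is $K$-balanced with $K\ge\gamma^{-2}$. Hence the drifts $\Delta t$ sum to $\gamma_2+O(\gamma^2)$ over the Reserve moves, and to $\gamma_1+O(\gamma^2)$ over the Refill moves. Their total is at most $2\gamma$.

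*Fragmentation.* Let $b_{\max}$ be the largest value of $b$ along these moves, including the first and last configurations. By Lemma 7 and balance,
$$b_{\max}\le b^*+\frac{12\gamma}\sigma(b_{\max}+\eta)+\frac4K .$$
We have $12\gamma/\sigma\le1/2$ and $4/K\le\eta/2$, so $b_{\max}+2\eta\le2(b^*+2\eta)$. There are at most $T+1$ epochs. The current configuration therefore has $b\le2^{T+2}\eta=\gamma/\tau$.

*Room.* By Lemma 7 and balance, after these moves every $e$ satisfies
$$a(e)\ge a^*(e)\Bigl(1-\frac{2\gamma_1}u-\gamma_2\max\Bigl\{\frac2u,\frac1\alpha\Bigr\}\Bigr)-O(\gamma^2).$$
The factor in parentheses is positive for small $\gamma$, so we may replace $a^*(e)$ by $\alpha$. This gives
$$\min_e a(e)\ge\Phi(\alpha)-O(\gamma^2).$$
For small $\gamma$, the function $\Phi$ is nondecreasing and $1$-Lipschitz. Also $\rho^*\le t^*<1$, so Lemma 8 applies. If $\alpha\ge G(t^*,\rho^*)-\zeta$ for some $\zeta\ge0$, then after these moves
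$$\min_e a(e)\ge G(t,\rho)-\zeta-O(\gamma^2).$$
Adding the errors of at most $T+1$ epochs, the current configuration satisfies $\min_e a(e)\ge G(t,\rho)-O(\gamma)$.

It remains to bound $G$. By Lemma 6, $\rho\le\kappa+\gamma$, so $G(t,\rho)\ge G(t,\kappa)-\gamma$. The same lemma gives $t\le\Lambda(\kappa)-\varepsilon/2$. For $0\le y\le\kappa$, the definition of $\Lambda$ then yields $1-t+y\ge\sqrt y+\varepsilon/2$. Hence $G(t,\kappa)\ge\varepsilon^2/4$, and
$$\min_e a(e)\ge\varepsilon^2/4-O(\gamma)\ge\sigma .$$
The current configuration is safe. ∎

**Proposition 10.** *Fix $\tau$ and $0<\varepsilon<1$. For large $P$, `Pool and Tile` builds a valid bufferless assignment for every sequence satisfying (H), in time polynomial in $P$.*

*Proof.* By Lemmas 7 and 9, each Refill or Reserve move has $\Delta t\ge\sigma/(3P)$. By balance, these drifts sum to at most $1+1/K\le2$. There are thus at most $6P/\sigma$ such moves.

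The quantity $\mu(U)+\tau\mu(X)$ starts at $1$ and is nonnegative. No move increases it, at any position. By balance, its drifts sum to at least $-1-(1+\tau)/K\ge-2$. For a Take move, its drift is
$$-\frac{\tau\,\mu(X\cap(Y-d))}{P}\le-\frac{\beta^2}{2P}.$$
There are thus at most $4P/\beta^2$ Take moves.

The run has fewer than $CP$ moves. It was therefore not truncated, and every route is served. Each move, including the computation of its tile and its position, takes polynomial time. ∎

### 5.6 Datagrams of Arbitrary Size

So far, $P$ had to be large in terms of $\tau$. We remove this dependence by changing the unit of time, in the spirit of the reductions in [2].

**Theorem 11.** *For every $\varepsilon>0$, there are $\delta>0$, $N_0$ and a deterministic online algorithm with the following property. If $P/\tau\ge N_0$, then for every $\kappa\ge0$ it builds a valid bufferless assignment for every $(\kappa,\delta)$-spread sequence of load at most $\Lambda(\kappa)-\varepsilon$. In particular, it does so for every sequence of load at most $3/4-\varepsilon$. For fixed $\varepsilon$, its running time is polynomial in $P/\tau$ and $\log P$.*

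*Proof.* We may assume $\varepsilon<1$. Let $p=\lceil8/\varepsilon\rceil$, and set
$$P'=\lfloor pN\rfloor,\qquad \tau'=p+1,\qquad \ell=P/P'.$$
For large $N$, we have $\tau/p\le\ell\le\tau$. Replace each delay $d\in\{0,\dots,P-1\}$ by $d'=\lfloor d/\ell\rfloor$, and run `Pool and Tile` with $P'$, $\tau'$ and $\varepsilon/2$. When it returns an offset $o'$, use the offset $\lfloor\ell o'\rfloor$.

*The new sequence satisfies (H).* Loads are multiplied by $g=(p+1)N/\lfloor pN\rfloor$, and $1\le g\le1+2/p$ for large $N$. The formula for $\Lambda$ gives $\Lambda(g\kappa)\ge\Lambda(\kappa)-(g-1)$. The new load is therefore at most
$$\Lambda(\kappa)-\varepsilon+(g-1)\le\Lambda(g\kappa)-\varepsilon+\frac4p\le\Lambda(g\kappa)-\frac\varepsilon2 .$$
Delays with the same image lie in an interval of $\tau$ tics. So, after deleting routes of new load at most $g\kappa$, each new delay carries load at most $2\delta$. We choose $\delta$ to be half the constant required in (H) for $\tau'$ and $\varepsilon/2$. Since $\tau'$ depends only on $\varepsilon$, Proposition 10 applies as soon as $N\ge N_0(\varepsilon)$.

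*The assignment is valid.* First use the real offsets $\ell o'$ on the circle $\mathbb R/P\mathbb Z$. We have $\tau\le p\ell$ and $\ell d'\le d<\ell(d'+1)$. Hence, as real arcs,
$$[\ell o',\,\ell o'+\tau)\subseteq[\ell o',\,\ell(o'+\tau')),$$
$$[\ell o'+d,\,\ell o'+d+\tau)\subseteq[\ell(o'+d'),\,\ell(o'+d'+\tau')).$$
The arcs on the right are pairwise disjoint at each contention point, so the real offsets cause no collision.

For two routes and one contention point, the absence of collision says that the difference of their offsets lies in one of a family of closed intervals with integer endpoints. For an integer $k$, the inequality $x-y\ge k$ implies $\lfloor x\rfloor-\lfloor y\rfloor\ge k$. Rounding all offsets down therefore preserves validity.

The statement about all sequences is the case $\kappa=1$. ∎

**Corollary 12.** *Fix $\varepsilon>0$, and draw at most $(1-\varepsilon)N$ delays independently and uniformly from $\mathbb Z_P$. The algorithm of Theorem 11 schedules them without buffering, with probability tending to $1$ as $N\to\infty$, uniformly in $\tau$.*

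*Proof.* Cut $\mathbb Z_P$ into $\lceil N\rceil$ consecutive blocks of $\tau$ tics, the last one possibly shorter. An interval of $\tau$ tics meets at most three blocks. With $n\le N$ routes, a block receives at least $j$ delays with probability at most $\binom nj N^{-j}\le1/j!$.

Take $j=\lfloor\delta N/3\rfloor$. The sequence is $(0,\delta)$-spread with probability at least $1-\lceil N\rceil/j!$, which tends to $1$. Since $\Lambda(0)=1$, Theorem 11 applies. ∎

## 6 Conclusion

On a star routed network with $P/\tau\to\infty$, the largest load that a deterministic algorithm can guarantee, without buffering and without moving a scheduled route, is $3/4$. Allowing each datagram to wait less than its own transmission time does not change this value. The obstruction is a large group of routes with nearly equal delays, and $\Lambda(\kappa)$ gives the exact cost of such groups.

Several questions remain open. For margins $m\ge\tau$, Theorem 2 bounds the asymptotic load by $1-\tau/(4(m+1))$, and we do not know whether this is tight. Our analysis uses the fact that free sets only shrink, so it does not cover routes that leave the network. It is also specific to two contention points. Finally, it would be useful to know how close to $3/4$ a simple algorithm can get with a few dozen routes.

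## References

[1] D. Barth, M. Guiraud and Y. Strozecki. Deterministic scheduling of periodic messages for low latency in Cloud RAN. arXiv:1801.07029.

[2] M. Guiraud and Y. Strozecki. Scheduling periodic messages on a shared link. arXiv:2002.07606.

[3] M. Hall, Jr. A combinatorial problem on abelian groups. *Proceedings of the American Mathematical Society* 3 (1952), 584–587.

[4] J. Naor, A. Srinivasan and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680.

[5] J. Blikstad, O. Svensson, R. Vintan and D. Wajc. Online edge coloring is (nearly) as easy as offline. arXiv:2402.18339.

[6] D. S. Ornstein and B. Weiss. Entropy and isomorphism theorems for actions of amenable groups. *Journal d'Analyse Mathématique* 48 (1987), 1–141.

[7] N. C. Wormald. Differential equations for random processes and random graphs. *Annals of Applied Probability* 5 (1995), 1217–1235.

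[8] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences* 37 (1988), 130–143.

[9] M. Kac. Foundations of kinetic theory. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, vol. 3 (1956), 171–197.
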